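\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}
\def\B{\mathbb B}\def\1{\mathbf 1}\def\eps{\varepsilon}
\def\cN{\mathcal N}\def\cC{\mathcal C}\def\cU{\mathcal U}
\def\cE{\mathcal E}\def\cF{\mathcal F}
\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\dom}{dom}\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{No Hitting of Polar Sets for Brownian Motion\\ with Monotone Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Summary.} A standard Brownian motion in $\R^N$, $N\ge2$, pushed by any maximal monotone operator whose domain has interior points, never hits a given set of zero capacity at positive time. The force need not be a gradient, and its intensity may be any progressive process lying between two positive constants. For subsets of the domain of the operator, the converse also holds. In particular such forces never create multiple collisions.}

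\section{Introduction}
A Brownian motion in $\R^N$, $N\ge2$, misses any given affine subspace of codimension two, and this is why independent Brownian particles have no multiple collisions. Flatness plays no role here. By Kakutani's theorem the Borel sets it misses, which we call \emph{polar}, are exactly those of zero Newtonian capacity (logarithmic if $N=2$). C\'epa and L\'epingle \cite{CL3} proved that electrostatic repulsion creates no multiple collisions, starting from the guess that a repulsion should not produce what the free motion avoids. We shall prove this guess for all polar sets and for general monotone forces.

Let $A_1,\dots,A_k$ be maximal monotone operators on $\R^N$, and let $D_i$ be the closure of $\dom A_i$. We assume that the convex set $D=\bigcap_iD_i$ has interior points. On a filtered space $(\Omega,\cF,(\cF_t),\P)$ satisfying the usual conditions and carrying a standard $N$-dimensional $(\cF_t)$-Brownian motion $B$, let $X$ be a continuous adapted $D$-valued process such that
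\begin{equation}\label{sde}
dX_t=dB_t+b_t\,dt-\sum_{i=1}^k\kappa^i_t\,dK^i_t .
\end{equation}
Each $K^i$ is continuous, adapted, of locally finite variation, and satisfies $dK^i_t\in A_i(X_t)\,dt$ in the usual sense of an inequality between measures:
\begin{equation}\label{incl}
\la X_t-y,\;dK^i_t-\alpha\,dt\ra\ge0\qquad\text{whenever }\alpha\in A_i(y).
\end{equation}
The processes $b$ and $\kappa^i$ are progressive, $\int_0^t|b_s|^2ds<\infty$ a.s. for all $t$, and $1/\bar\kappa\le\kappa^i\le\bar\kappa$ for some constant $\bar\kappa$. When $k=1$, $\kappa^1=1$ and $b$ is a Lipschitz function of $X$, this is the multivalued equation of C\'epa \cite{Ce}, which has a unique strong solution. It contains normal reflection in a convex domain, as well as Dyson's models at every positive coupling \cite{CL1,CL2}. In general we take a solution as given, and it need not be Markov.

Under these assumptions, $X$ hits no polar set after time $0$, and it avoids the non-smooth part of $\partial D$ (Theorem \ref{main}). If $b$ is bounded, a Borel subset of $\bigcap_i\dom A_i$ is hit with positive probability if and only if it is not polar (Theorem \ref{conv}).

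The closest earlier result is due to L\'epingle \cite{Le}. He showed that intersections of faces are not hit when $D$ is a polyhedron and the force derives from a sum of convex functions of the distances to the faces. For the classical root systems, multiple and simultaneous collisions were excluded by Ma\l ecki \cite{Ma} and by Andraus, Hufnagel and Ma\l ecki \cite{AHM}. They allow continuous positive couplings, and also variable diffusion coefficients, which we do not treat. Collisions of reversible systems can be studied through Dirichlet forms \cite{In,AS}. For a single subdifferential with constant intensity, the reversible measure has a locally bounded density, and a comparison of capacities is the natural route to Theorem \ref{main}. This route is closed when the operator is not a subdifferential, or when the intensities are random. We know of no earlier general result in either situation.

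The difficulty lies on $\partial D$, where the drift is too singular for Girsanov's theorem. Our starting point is that the radial component of a monotone force increases along every ray. As one zooms in on a boundary point, the set of accessible directions can therefore only grow, and its total growth is finite. Near a point with a unique normal this growth is small, and we obtain a sharp bound on Newtonian potentials (Section 3). At the other points, an entropy argument and an inequality on mixed volumes give the same bound up to the square root of a logarithm (Section 4). That is enough, because these points form a rectifiable set of codimension two.

\section{All forces in one cone}
We use three classical facts \cite{Br,Ro}. The set $D_i$ is convex, and $A_i$ has nonempty values and is locally bounded on $\Int D_i$. The resolvent $(I+\lambda A_i)^{-1}$ converges pointwise to the projection on $D_i$ as $\lambda\to0$. The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.

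A \emph{force} at $x\in D$ is a triple $(x,\theta,a)$, with $\theta\in\{0,1\}$ and $a=(a_1,\dots,a_k)\in(\R^N)^k$, such that
\begin{equation}\label{force}
\la a_i-\theta\alpha,\;x-y\ra\ge0\qquad\text{for all $i$, $y$ and }\alpha\in A_i(y).
\end{equation}
For $\theta=1$ this means $a_i\in A_i(x)$. For $\theta=0$ it means that $a_i$ is an outer normal, possibly zero, to $D_i$ at $x$. Let $d\Lambda$ be the sum of $dt$ and of the singular parts of the measures $|dK^i|$. Write $dt=\theta\,d\Lambda$ and $dK^i=a_i\,d\Lambda$. Applying \eqref{incl} to countable dense subsets of the graphs, we see that a.s. $(X_t,\theta,a)$ is a force for $d\Lambda$-almost every $t$. We set $dK=\sum_i\kappa^i\,dK^i$.

In orthonormal coordinates $x=(x',x_N)$, with last basis vector $e_N$, let
\[
\cN=\{a:|a'|\le\eps a_N\},\qquad 0<\eps<\infty .
\]
Fix $z_0\in\partial D$. Since $D$ contains a ball, the coordinates and $\eps$ can be chosen so that all unit outer normals to $D$ at $z_0$ lie in $\Int\cN$. If there is only one such normal, we call $z_0$ \emph{regular}, and then $\eps$ can be taken arbitrarily small.

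\begin{Lem}\label{cone}
For such a choice, there are an open ball $\cU$ centered at $z_0$, a number $m_1$, and maximal monotone operators $\tilde A_i$ with ranges in $\cN$, with the following properties. If $(x,\theta,a)$ is a force and $x\in\cU$, then $(x,\theta,(a_i+\theta m_1e_N)_i)$ is a force for the $\tilde A_i$. The corresponding set $\tilde D$ satisfies $D\cap\cU\subset\tilde D$ and $\partial D\cap\cU\subset\partial\tilde D$.
\end{Lem}

\begin{proof}
Consider forces at points tending to $z_0$, with $a_i\ne0$ and $\theta/|a_i|\to0$. By \eqref{force}, every limit of $a_i/|a_i|$ is normal to $D$ at $z_0$, hence lies in $\Int\cN$. So on a small ball $\cU$, either $a_i\in\cN$ or $|a_i|\le C\theta$. For $m_1$ large, $\tilde a_i=a_i+\theta m_1e_N$ then lies in $\cN$, and in $\Int\cN$ if $\theta=1$.

Let $\partial I_\cN$ be the normal cone operator of $\cN$. The operator
\[
\tilde A_i=\big((A_i+m_1e_N)^{-1}+\partial I_\cN\big)^{-1}
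\]
is maximal monotone. Its graph consists of the pairs $(y+v,\tilde\alpha)$, where $\tilde\alpha=\alpha+m_1e_N\in\cN$, $\alpha\in A_i(y)$, $\la v,\tilde\alpha\ra=0$ and $\la v,\cdot\ra\le0$ on $\cN$. Its domain contains $\cU\cap\Int D$, and
\[
\la\tilde a_i-\theta\tilde\alpha,\;x-y-v\ra=\la a_i-\theta\alpha,\;x-y\ra-\la\tilde a_i,v\ra\ge0 .
\]
Finally, a point of $\partial D\cap\cU$ lies on some $\partial D_i$, so it carries a nonzero force with $\theta=0$. This is still a force for the $\tilde A_i$, so the point lies on $\partial\tilde D$.
\end{proof}

We shall work in the following reduced setting.

\medskip
\noindent{\bf (R)} {\it $N\ge3$ and the ranges of the $A_i$ lie in $\cN$. Relations \eqref{sde} and \eqref{incl} hold with $b=0$ up to a stopping time $\zeta\le1$. On $[0,\zeta]$ the process $X$ stays in a fixed bounded subset of $D$, and $X_0$ lies in a fixed compact subset of $\Int D$.}
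\medskip

Under (R), $y-(I+\lambda A_i)^{-1}y\in\cN$ for every $y$. Letting $\lambda\to0$ shows that all outer normals to $D_i$ lie in $\cN$. Hence $a_i\in\cN$ for every force. The last coordinate of \eqref{sde} then shows that the variations of the $K^i$ on $[0,\zeta]$ are integrable.

We say that $F$ \emph{is hit} if $\P(X_t\in F\text{ for some }t>0)>0$.

\begin{Lem}\label{loc}
Let $N\ge3$, let $\cU$ and $\tilde A_i$ be as in Lemma \ref{cone}, and let $\cU'\subset\cU$ be an open ball. Suppose that a compact set $F\subset\partial D\cap\cU'$ is hit. Then there is a process satisfying {\rm (R)} for the $\tilde A_i$, with the same $\bar\kappa$, which stays in the closure of $\cU'$ on $[0,\zeta]$ and satisfies $\P(X_\zeta\in F)>0$.
\end{Lem}

\begin{proof}
For almost every $t$, the process $X-B$ is a.s. differentiable at $t$. For such $t$, Blumenthal's law shows that a.s. every vector is a limit point of $(X_{t+h}-X_t)/\sqrt h$ as $h\downarrow0$. This forces $X_t\in\Int D$ a.s.

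Using a countable dense set of such times, we find $t_0$, $n$ and a compact set $C_0\subset\cU'\cap\Int D$ for which the following event has positive probability: $X_{t_0}\in C_0$, and afterwards $X$ reaches $F$ before time $t_0+1$, before leaving $\cU'$, and before $\int_{t_0}^\cdot|b|^2ds$ reaches $n$. Condition on $\{X_{t_0}\in C_0\}$, take $t_0$ as the origin of time, and let $\zeta$ be the first of these four times. Replace $dK^i$ by $dK^i+m_1e_N\,dt$. The remaining drift $b+m_1\sum_i\kappa^ie_N$ is removed on $[0,\zeta]$ by an equivalent change of probability.
\end{proof}

\section{A key Newtonian estimate}
When the cone is narrow, the law of $X_\zeta$ has a bounded potential on the boundary.

\begin{Prop}\label{flat}
There is $\eps_0>0$, depending only on $N,k,\bar\kappa$, such that {\rm (R)} with $\eps\le\eps_0$ implies
\[
\sup_{z\in\partial D}\E\,|X_\zeta-z|^{2-N}<\infty .
\]
\end{Prop}

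\begin{proof}
The constants $c,C$ depend only on $N,k,\bar\kappa$. So will the number $L\ge12$, which is fixed in step iv). The constants $C_L$ may also depend on $L$, and $\eps$ is small in terms of all of them.

\medskip
i) The \emph{size} of a force is $m=\sum_i\la a_i,e_N\ra$. Let $\cC=\{x:x_N>2\eps|x'|\}$. For $a\in\cN$ and $\xi\in\cC$ we have $\frac12a_N\xi_N\le\la a,\xi\ra\le\frac32a_N\xi_N$. As the normals to the $D_i$ lie in $\cN$, it follows that $D-\cC\subset\Int D$. It also follows from \eqref{force} that
\begin{equation}\label{up}
\begin{array}{c}\text{if $(x,1,a)$ has size $m$ and $u\in x-\cC$, then there are forces}\\
\text{$(u,1,\alpha)$, and they all have size at most $3m$.}\end{array}
\end{equation}
Call the ball $\B(z,\rho)$ \emph{repelling} if every force with $\theta=1$ at a point of $z+\cC$ has size at least $1/\ell$, where $\ell=\sqrt\eps\,\rho$. Larger concentric balls are then repelling too. Every ball centered on $\partial D$ is repelling, since $z+\cC$ then misses $D$.

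Let $\mu=\E\int_0^\zeta\delta_{X_t}\,dt$. Fix $\rho_*>0$ and set
\[
M=\sup\{\rho^{-N}\mu(\B(z,\rho)):\ \B(z,\rho)\text{ repelling},\ \rho\ge\rho_*\}<\infty .
\]
We shall bound $M$ independently of $\rho_*$. Fix one of these balls, and translate so that its center is $0$.

\medskip
ii) For a force, put $q=\max_i\la a_i,x\ra$. We locate the places where $q$ is positive. Let $O$ be the set of $y$ such that either $y_N\le-\eps|y'|$, or there are $\beta\ge1$ and a force $(\beta y,1,\alpha)$ with $\la\alpha_i,y\ra\le1$ for all $i$. This set is star-shaped about $0$. Since our ball is repelling, $te_N\notin O$ for $t>k\ell$. For $\lambda>0$ define
\[
f_\lambda(x')=\inf\{u_N+2\eps|x'-u'|:\ u\notin\lambda O\}=\lambda f_1(x'/\lambda).
\]
These functions are $2\eps$-Lipschitz in $x'$ and nondecreasing in $\lambda$, and
\begin{equation}\label{fb}
-\eps|x'|\le f_\lambda(x')\le\lambda k\ell+2\eps|x'| .
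\end{equation}
Moreover $x_N<f_\lambda(x')$ implies $x\in\lambda O$. Put $w_j=f_L-f_{2^{-j}}$ for $j\ge1$. Every force $(x,\theta,a)$ satisfies:
\begin{itemize}
\item[(a)] $q\le\theta\lambda$, if $\lambda<1$ and $x_N<f_\lambda(x')$;
\item[(b)] $q\le\theta/2+2m\,(x_N-f_{1/2}(x'))_+$;
\item[(c)] $m\,w_1(y')\ge L/12$, if $\theta=1$ and $x\in y+\cC$ with $y=(y',f_L(y'))$.
\end{itemize}

For (a), $y=x/\lambda$ lies in $O$. If $y_N\le-\eps|y'|$, then $q\le0$. Otherwise $\beta y$ lies beyond $x$ on the same ray, and \eqref{force} gives $\la a_i,x\ra\le\theta\la\alpha_i,x\ra\le\theta\lambda$.

For (b), take $t>2(x_N-f_{1/2}(x'))_+$. Then $y=2x-te_N$ lies in $O$. If $y_N\le-\eps|y'|$, then $\la a_i,y\ra\le0$ and $q\le tm/2$. Otherwise we insert
\[
\beta y-x=(2\beta-1)x-\beta te_N=(\beta-\tfrac12)y-\tfrac t2e_N
\]
in $\la a_i,\beta y-x\ra\le\theta\la\alpha_i,\beta y-x\ra$. This gives $(2\beta-1)\la a_i,x\ra\le\beta tm+\theta(\beta-\frac12)$, so $q\le\theta/2+tm$.

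For (c), take $t>0$ so small that $x\in y+te_N+\cC$. There is $u\notin LO$ with $y+te_N\in u+\cC$. By \eqref{up}, $u$ carries a force $(u,1,\alpha)$ of size at most $3m$. Since $u/L\notin O$, we have $\max_i\la\alpha_i,u\ra>L$. Also $u_N-f_{1/2}(u')\le w_1(y')+t$. Now (b) at $u$ yields $L\le\frac12+6m(w_1(y')+t)$, and we let $t\to0$.

\medskip
iii) Let $R=\ell/\eps=\rho/\sqrt\eps$, and consider the shells
\[
E_j=\{x:\ |x'|\ge R,\ f_{2^{-j}}(x')\le x_N\le f_L(x')\},\qquad j\ge1 .
\]
We claim that
\begin{equation}\label{shell}
\int_{E_j}|x|^{-N}d\mu\le C_L\,j\sqrt\eps\,M .
\end{equation}
For a unit vector $\xi\in\R^{N-1}$, the function $\phi(r)=f_1(r\xi)/r=f_{1/r}(\xi)$ is nonincreasing. By \eqref{fb}, $|\phi|\le C_L\eps$ on $[R/2L,\infty)$. Since $w_j(r\xi)/r=\phi(r/L)-\phi(2^jr)$, the following integral telescopes:
\[
\int_{R/2}^\infty w_j(r\xi)\,\frac{dr}{r^2}\le C_L\,\eps\log(2^jL).
\]
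Hence the function $\varrho=\rho+w_j/\sqrt\eps$ satisfies
\[
\int_{|x'|\ge R/2}\varrho(x')\,|x'|^{-N}dx'\le C_L\,j\sqrt\eps .
\]
It is $4\sqrt\eps$-Lipschitz, and $\varrho\le C_L\sqrt\eps\,|x'|$ for $|x'|\ge R$.

Choose a maximal family of points $y'_n$ with $|y'_n|\ge R$ such that the balls of $\R^{N-1}$ with centers $y'_n$ and radii $\varrho_n/10$ are disjoint, where $\varrho_n=\varrho(y'_n)$. Let $y_n=(y'_n,f_L(y'_n))$. If $x\in E_j$, then $|x'-y'_n|\le\varrho_n/4$ for some $n$, and
\[
|x_N-f_L(y'_n)|\le w_j(x')+\eps\varrho_n\le\varrho_n/2 .
\]
So the balls $\B(y_n,\varrho_n)$ cover $E_j$. They are repelling by (c), and $\varrho_n\ge\rho_*$. The left side of \eqref{shell} is thus at most
\[
CM\sum_n\varrho_n^N|y'_n|^{-N}\le CM\int_{|x'|\ge R/2}\varrho(x')\,|x'|^{-N}dx' ,
\]
which proves the claim.

\medskip
iv) We now bound the total push by the time spent in $E_1$. Let $g=f_{1/2}+3\ell$, $\delta=(x_N-g(x'))_+$ and $Z=\{x_N\ge g(x')\}$. Let $g_s$ be a standard mollification of $g$ at scale $s$. Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $\chi'>0$ on $(1,2)$. We regularize $\delta^2$ by
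\[
V(x)=\int_0^\infty s\,\chi\Big(\frac{x_N-g_s(x')}s\Big)\,ds .
\]
We have $|g_s-g|\le2\eps s$, $|\nabla g_s|\le2\eps$ and $|\nabla^2g_s|\le C/s$. Only $s\le2\delta$ contributes to $V$, and only $s\in[\delta/3,2\delta]$ contributes to its derivatives. So $\nabla V$ is Lipschitz, and
\[
0\le V\le C\delta^2,\quad c\delta\le\partial_NV\le C\delta,\quad|\nabla'V|\le2\eps\,\partial_NV,\quad|\nabla^2V|\le C\1_Z\ \text{ a.e.}
\]
Next let $h=\sqrt{\rho^2+|x'|^2}-x_N$, a convex function of $x$. Put $\hat h=\sqrt{\rho^2+h^2}$ and $\omega=(h+\hat h)^{-N}$. As a function of $h$, $\omega$ satisfies $\omega'=-N\omega/\hat h$ and $\omega''\le C\omega/\hat h^2$. Everywhere $\omega\ge c(\rho+|x|)^{-N}$. Outside $\cC$, both $h$ and $\hat h$ are comparable to $\rho+|x|$. Define
\[
\psi=\omega V+L\ell\int_h^\infty\omega\ \ge0,\qquad G=\delta+L\ell+V/\hat h .
\]
Then $\nabla\psi=\omega\nabla V-\omega\,(NV/\hat h+L\ell)\nabla h$. Using $a_i\in\cN$ and $\Delta h\ge0$, we get
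\begin{equation}\label{psi}
\sum_i\kappa^i\la a_i,\nabla\psi\ra\ge c\,m\omega G,\qquad
\Delta\psi\le\Theta:=C\omega\,(\1_Z+G/\hat h)\ \text{ a.e.}
\end{equation}
For every force with $\theta=1$ we claim that
\begin{equation}\label{theta}
\Theta\le\frac CL\,m\omega G+C|x|^{-N}\1_{E_1}+CL\ell\,(\rho+|x|)^{-N-1}.
\end{equation}
If $x\in\cC$, then $m\ge1/\ell$. Hence $mG\ge L$ and $m\hat h\ge\eps^{-1/2}\ge L$, and the first term suffices. If $x\notin\cC$, then $\delta\le3\eps|x'|$ by \eqref{fb}, so $\Theta\le C\omega(\1_Z+L\ell/\hat h)$. If in addition $x\in Z$, then $3\ell-\eps|x'|\le x_N\le2\eps|x'|$, so $|x'|\ge R$. In that case either $x\in E_1$, or $x_N>f_L(x')$ and (c) gives $mG\ge m(\delta+3\ell)\ge L/12$. This proves \eqref{theta}.

Apply It\^o's formula to mollifications of $\psi$. Since $\Theta$ is upper semicontinuous and locally bounded, we obtain in the limit
\[
\E\int_0^\zeta\la\nabla\psi(X),dK\ra\le\E\,\psi(X_0)+\tfrac12\int\Theta\,d\mu .
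\]
We fix $L$ so large that, by \eqref{psi}, the first term of \eqref{theta} is absorbed by the left side. The second term is handled by \eqref{shell}. Summing over the repelling balls $\B(0,2^n\rho)$, the third has integral at most $C_LM\ell/\rho=C_L\sqrt\eps\,M$. Therefore
\begin{equation}\label{flux}
\E\int_0^\zeta m\omega G\,d\Lambda\le C\,\E\,\psi(X_0)+C\sqrt\eps\,M .
\end{equation}

v) Every force satisfies
\begin{equation}\label{q}
q\le CmG+\theta\sum_{j\ge1}2^{1-j}\1_{E_j}(x).
\end{equation}
Indeed, if $|x'|<R$, then $q\le m(x_N+\ell)_+\le CmG$ by \eqref{fb}. If $|x'|\ge R$, use (b) and (c) when $x_N>f_L(x')$, use (b) when $x\in E_1$, and use (a) when $x_N<f_{1/2}(x')$.

Let $\varphi=(\rho^2+|x|^2)^{1-N/2}$. Then $\Delta\varphi\le-c\rho^{-N}\1_{\B(0,\rho)}$ and $-\la a_i,\nabla\varphi\ra\le Cq_+(\rho+|x|)^{-N}$. It\^o's formula, together with \eqref{q}, \eqref{flux} and \eqref{shell}, yields
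\begin{equation}\label{boot}
\E\,\varphi(X_\zeta)+c\rho^{-N}\mu(\B(0,\rho))\le C\,\E\,(\varphi+\psi)(X_0)+C\sqrt\eps\,M .
\end{equation}
By (R) there are $d_0,m_0>0$ such that the closed $d_0$-neighborhood of the support of $X_0$ lies in $\Int D$, and all forces there have size at most $m_0$. If $\rho<1/m_0$, this neighborhood misses $\cC$. Then $X_0\notin\cC$ and $|X_0|\ge d_0$, so $(\varphi+\psi)(X_0)\le Cd_0^{2-N}$. If $\rho\ge1/m_0$, we simply have $\rho^{-N}\mu(\B(0,\rho))\le m_0^N$. Taking the supremum over the balls,
\[
M\le m_0^N+Cd_0^{2-N}+C\sqrt\eps\,M .
\]
For $\eps$ small this bounds $M$ independently of $\rho_*$. It remains to apply \eqref{boot} to a ball centered on $\partial D$ and to let $\rho=\rho_*\to0$.
\end{proof}

\section{A dual process for the corners}
At a corner there is no small parameter. We shall pair $X$ with an auxiliary process of explicit law, confined to the directions that the force hardly opposes.

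\begin{Prop}\label{corner}
Let $N\ge3$, and let the $A_i$ have ranges in $\cN$, with any $\eps$. For each $z\in\partial D$ there are $r(z)>0$ and $C(z)<\infty$, depending only on $z$, $\eps$, $\bar\kappa$ and the operators, such that whenever {\rm (R)} holds and $|X-z|\le r(z)$ on $[0,\zeta]$,
\[
\E\big[\zeta^{N/2}\,(\eta+|X_\zeta-z|)^{2-N}\big]\le C(z)\sqrt{\log(1/\eta)},\qquad0<\eta\le\tfrac12 .
\]
\end{Prop}

\begin{proof}
Take $z=0$, and suppose $|X|\le r\le\frac12$ on $[0,\zeta]$. The constants $c,C$ now depend on the data in the statement, but not on $r$. The constants $C_r$ may also depend on $r$.

\medskip
i) Choose a negative multiple $w$ of $e_N$ such that $\la a,w\ra\le-2|a|$ on $\cN$. For $R>0$ let
\[
\Gamma(R)=\{p:\ \la\alpha_i,p\ra\le\theta/R\ \text{ for all $i$ and all forces $(y,\theta,\alpha)$ with }|y|\le R\}.
\]
This closed convex set contains $0$. It is stable under addition of the cone generated by $\B(w,2)$, and it increases as $R$ decreases. With $\mathfrak m(dp)=e^{-|p|}dp$, we therefore have
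\[
\gamma(r):=\lim_{R\to0}\mathfrak m(\Gamma(R))-\mathfrak m(\Gamma(r))\longrightarrow0\qquad(r\to0).
\]
Let $(x,1,a)$ be a force, put $|a|=\sum_i|a_i|$, and let $0<\rho\le\sqrt\tau$. For any force $(y,\theta,\alpha)$ with $|y|\le\rho$, \eqref{force} gives $\la\alpha_i,x+\rho w\ra\le\la\alpha_i,x-y\ra\le\theta|a|(|x|+\rho)$. Hence
\begin{equation}\label{far}
|a|\,(1+|x|/\sqrt\tau)\le1/\rho\quad\Longrightarrow\quad(x+\rho w)/\sqrt\tau\in\Gamma(\rho).
\end{equation}

Choose finitely many unit vectors $\xi$, each with a positive multiple $\lambda\xi$ in $\Int D$, such that $|x|\le2\max_\xi\la\xi,x\ra$ on $D$. For $r$ small and $|x|\le r$, \eqref{force} with $y=x+\lambda\xi$ gives $\la a_i,\xi\ra\le C\theta$. Projecting \eqref{sde} on these vectors, we get
\begin{equation}\label{back}
|X_t|\le C\big(|X_\zeta|+|B_\zeta-B_t|+\zeta-t\big),\qquad t\le\zeta .
\end{equation}

ii) Fix $T\in(0,3]$ and an integer $S\ge1$. We use the variables
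\[
\tau=T-t=Te^{-s},\qquad x_s=X_t/\sqrt\tau,\qquad d\hat B_s=dB_t/\sqrt\tau ,
\]
so that $\hat B$ is a Brownian motion in the time $s$. We index the filtration by $s$ as well. Let $\sigma$ be the value of $s$ at $t=\zeta$, infinite if $\zeta\ge T$, and let $\cE=\{\sigma\le S,\ |x_\sigma|\le1\}$. We shall prove that
\begin{equation}\label{heat}
\E\big[e^{N\sigma/2};\,\cE\big]\le C_r\,S^{C\gamma(r)} .
\end{equation}
We may assume that $S$ is large in terms of $r$ and the data.

Let $\cE'$ be the part of $\cE$ where $|B_\zeta-B_t|\le S\sqrt{T-t}$ for all $t\le\zeta$. Considering the oscillations of $B$ on the intervals $[T-Te^{-j},T]$, $0\le j<S$, we get $\P(\cE\setminus\cE')\le CSe^{-cS^2}$. So it suffices to bound $Z=\E[e^{N\sigma/2};\cE']$, which we may suppose positive. Define
\[
d\Q=Z^{-1}e^{N\sigma/2}\1_{\cE'}\,d\P .
\]
By \eqref{back}, $\Q$-a.s. $|x_s|\le CS$ on $[0,\sigma]$.

By Girsanov's theorem $d\hat B=dW+u\,ds$, where $W$ is a $\Q$-Brownian motion. We use F\"ollmer's entropy bound \cite{Fo},
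\[
\tfrac12\,\E_\Q\int_0^S|u|^2ds\le\E_\Q\log\frac{d\Q}{d\P}.
\]
It holds in any filtration: apply $\E_\Q Y\le\E_\Q\log(d\Q/d\P)+\log\E\,e^Y$ when $e^Y$ is the stochastic exponential of $\int\1_{\{|u|\le n\}}\la u,d\hat B\ra$. Thus
\begin{equation}\label{ent}
\log Z\le\E_\Q\int_0^\sigma\Big(\frac N2-\frac{|u|^2}2\Big)ds,\qquad
dx=dW+\Big(u+\frac x2\Big)ds-\frac{dK}{\sqrt\tau}.
\end{equation}

iii) For $j\ge0$ put $r_j=\sqrt Te^{-j/2}$, $R_j=\min(r,S^2r_j)$ and $\rho_j=S^{-7}r_j\le R_j$. Define two convex sets and a convex function by
\begin{gather*}
G_j=\Gamma(R_j)+w/S,\qquad H_j=\Gamma(\rho_j)+\overline\B\big(0,(1+|w|)/S\big),\\
U_j=-\log\big(1-S^2\dist(\cdot,G_j)^2\big)_+ .
\end{gather*}
The open set $\{U_j<\infty\}$ is contained in $H_j$. We have $U_{j+1}\le U_j$. Since $w/S$ minimizes $U_j$, we also have $\la\nabla U_j(p),p-w/S\ra\ge0$.

From now on $j$ is the integer part of $s$. Let $p$ solve
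\begin{equation}\label{dual}
dp=dW-\big(p/2+\nabla U_j(p)\big)ds,\qquad0\le s\le S ,
\end{equation}
where $p_0$ is an extra independent variable with density proportional to $e^{-|p|^2/2-2U_0}$. The drift is locally Lipschitz on $\{U_j<\infty\}$. The process does not leave this set: since $\Delta\dist(\cdot,G_j)^2\le2N$, the generator applied to $U_j$ is at most $CS^2(1+|\nabla U_j|)-\frac12|\nabla U_j|^2$, which is bounded above. The drift of $|p-w/S|^2$ is at most $C$, so there is no explosion and
\begin{equation}\label{mom}
\E_\Q\big[\,|p_{s'}|\ \big|\ \cF_s\big]\le C\big(1+|p_s|+\sqrt{s'-s}\,\big),\qquad s\le s'.
\end{equation}
On $[j,j+1]$ the measure $e^{-|p|^2/2-2U_j}dp$ is reversible. These measures increase with $j$, and the first has mass at least $c$. Hence
\begin{equation}\label{dens}
\text{$p_s$ has a density at most $Ce^{-|p|^2/2-2U_j}$ under $\Q$.}
\end{equation}
In particular $\E_\Q|\nabla U_j(p_s)|^2\le CS^2$.

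Put $v=u+p$. It\^o's formula gives
\[
d\Big(\la p,x\ra-\frac{|p|^2}2\Big)=\la x,dW\ra+\Big(\frac N2-\frac{|u|^2}2+\frac{|v|^2}2-\la\nabla U_j(p),x-p\ra\Big)ds-\frac{\la p,dK\ra}{\sqrt\tau}.
\]
At time $\sigma$ we have $\la p,x\ra-|p|^2/2\le|x|^2/2\le1/2$. So \eqref{ent} becomes
\begin{equation}\label{ito}
\log Z\le C+\E_\Q\Big[C|x_0|+\int_0^\sigma\Big(\la\nabla U_j(p),x-p\ra-\frac{|v|^2}2\Big)ds+\int_0^\zeta\frac{\la p,dK\ra}{\sqrt\tau}\Big].
\end{equation}

Under $\Q$ we have $|X_t|\le R_j$ and $\dist(p,G_j)<1/S$, so $\la a_i,p\ra\le\theta/R_j-|a_i|/S$. The last integral in \eqref{ito} is therefore at most
\[
\int_0^\sigma\Big(C\frac{r_j}{R_j}-c\,\frac{r_j|a|}S\Big)ds\le C_r-c\int_0^\sigma\frac{r_j|a|}S\,ds .
\]
Suppose first that $x_s\notin H_j$. Then \eqref{far} with $\rho=\rho_j$ gives $r_j|a|\ge cS^6$, whence
\[
\la\nabla U_j(p),x-p\ra-c\,\frac{r_j|a|}S\le CS|\nabla U_j(p)|-cS^5\le CS^{-3}|\nabla U_j(p)|^2 .
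\]
These times contribute at most $C$ in expectation.

To treat the other times, let $n=\nabla U_j(p)/|\nabla U_j(p)|$, with $n=0$ on $G_j$, and define
\[
\gap_j(p)=\sup\{\la n,y-p\ra:\ y\in H_j,\ |y-p|\le1\},\qquad g_s=\gap_j(p_s)\,|\nabla U_j(p_s)| .
\]
Note that $0\le\gap_j(p_s)\le1$. If $x_s\in H_j$, the convexity of $H_j$ gives $\la\nabla U_j(p),x-p\ra\le g_s(1+|p_s|+|x_s|)$. Writing $I=\E_\Q\int_0^Sg_s(1+|p_s|)\,ds$, we have obtained
\begin{equation}\label{red}
\log Z\le C_r+I+\E_\Q\Big[C|x_0|+\int_0^\sigma\Big(g_s|x_s|-\frac{|v_s|^2}2\Big)ds\Big].
\end{equation}

iv) We estimate $I$. Let $G\subset H$ be convex bodies with interior points and support functions $h_G,h_H$. The integral formula for the mixed volume $\mathsf V$ and its monotonicity \cite[Section 5.1]{Sc} give
\begin{equation}\label{mixed}
\int_{\partial G}(h_H-h_G)(n)\,d\mathcal H^{N-1}=N\big(\mathsf V(H,G,\dots,G)-\vol G\big)\le N\vol(H\setminus G),
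\end{equation}
where $n$ is the outer unit normal. For $0<\lambda<1/S$, let $G^\lambda\subset H_j$ be the closed $\lambda$-neighborhood of $G_j$. For $l\ge1$, let $G$ and $H$ be the intersections of $G^\lambda$ and $H_j$ with $\overline\B(0,l+1)$. On $\partial G^\lambda\cap\B(0,l)$ we have $\gap_j\le(h_H-h_G)(n)$. So by \eqref{mixed}
\[
\int_{\partial G^\lambda\cap\B(0,l)}\gap_j\,d\mathcal H^{N-1}\le Ne^{l+1}\,\mathfrak m(H_j\setminus G_j).
\]
The function $|\nabla U_j|e^{-2U_j}$ depends only on $\lambda=\dist(p,G_j)$, and its integral in $\lambda$ is $1/2$. Using \eqref{dens} and the coarea formula, and summing over $l$ against the Gaussian weight, we find
\[
I\le C\sum_{j<S}\mathfrak m(H_j\setminus G_j).
\]
Now $G_j$ is a translate of $\Gamma(R_j)$, and $H_j\subset\Gamma(\rho_j)-(1+|w|)w/S$. Both translations have length at most $C/S$. Moreover $\rho_j\ge R_{j+J}$ for $J=\lceil18\log S\rceil$. Hence
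\[
\mathfrak m(H_j\setminus G_j)\le\mathfrak m(\Gamma(R_{j+J}))-\mathfrak m(\Gamma(R_j))+C/S .
\]
The sum telescopes, and
\begin{equation}\label{I}
I\le C+C\gamma(r)\log S .
\end{equation}

v) We absorb the terms of \eqref{red} that contain $|x|$. For $s\le\sigma$,
\[
\frac{B_\zeta-B_t}{\sqrt\tau}=\int_s^\sigma e^{(s-s')/2}\big(dW_{s'}+(v_{s'}-p_{s'})\,ds'\big).
\]
So \eqref{back} gives, $\Q$-a.s.,
\begin{equation}\label{x}
|x_s|\le CY_s+C\int_s^\sigma e^{(s-s')/2}|v_{s'}|\,ds',
\end{equation}
where
\[
Y_s=1+\sup_{s\le s''\le S}\Big|\int_s^{s''}e^{(s-s')/2}dW_{s'}\Big|+\int_s^Se^{(s-s')/2}|p_{s'}|\,ds' .
\]
By \eqref{mom}, $\E_\Q[Y_s\,|\,\cF_s]\le C(1+|p_s|)$.

The vector $\nabla U_j$ is an outer normal to $G_j$, and $G_j+\B(w,2)\subset G_j$. Hence $2g_s\le2|\nabla U_j(p_s)|\le-\la\nabla U_j(p_s),w\ra$. Applying It\^o's formula to $e^{-s/2}\la p_s,w\ra$ and using \eqref{mom}, we deduce
\[
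\E_\Q\Big[\int_s^Se^{(s-s')/2}g_{s'}\,ds'\ \Big|\ \cF_s\Big]\le C(1+|p_s|).
\]
Consequently $\bar g_{s'}=\int_0^{s'}e^{(s-s')/2}g_s\,ds$ satisfies
\[
\E_\Q\int_0^S\bar g_s^{\,2}\,ds\le2\,\E_\Q\int_0^Sg_s\int_s^Se^{(s-s')/2}g_{s'}\,ds'\,ds\le CI .
\]
By \eqref{x}, Fubini's theorem and Young's inequality,
\begin{align*}
\E_\Q\Big[C|x_0|+\int_0^\sigma g_s|x_s|\,ds\Big]&\le C+CI+C\,\E_\Q\int_0^\sigma(e^{-s/2}+\bar g_s)\,|v_s|\,ds\\
&\le C+CI+\tfrac12\,\E_\Q\int_0^\sigma|v_s|^2ds .
\end{align*}
Together with \eqref{red} and \eqref{I}, this proves \eqref{heat}.

\medskip
vi) Fix $r=r(z)$ so small that \eqref{back} holds and the exponent in \eqref{heat} is at most $1/2$. Let $S=\lceil\log(3/\eta^2)\rceil$ and $y=\eta+|X_\zeta|\le1$. For every $T\in[\zeta+y^2,\zeta+2y^2]$ the event $\cE$ occurs, and $e^\sigma\ge\zeta/(2y^2)$. Hence
\[
\zeta^{N/2}y^{2-N}\le2^{N/2}\int_0^3e^{N\sigma/2}\,\1_\cE\,dT ,
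\]
and we conclude by taking expectations.
\end{proof}

\section{Polar sets are never hit}
We recall Kakutani's theorem for $N\ge3$ \cite{PS}. A compact set is not polar if and only if it carries a nonzero measure $\nu$ with $\iint|x-z|^{2-N}\nu(dx)\nu(dz)<\infty$. In that case $\nu$ can be chosen with bounded potential. By Choquet's capacitability theorem, a Borel set hit by a continuous process has a compact subset that is hit.

\begin{Th}\label{main}
Let $N\ge2$, and let $X$ satisfy \eqref{sde} and \eqref{incl} under the assumptions of Section 1. For every polar Borel set $F$,
\[
\P(X_t\in F\text{ for some }t>0)=0 .
\]
The same holds for the set $\Sigma$ of points of $\partial D$ that are not regular.
\end{Th}

\begin{proof}
If $N=2$, we add an independent Brownian coordinate on which the operators do not act, and replace $F$ and $\Sigma$ by their products with $\R$. So let $N\ge3$. We treat in turn the interior of $D$, the regular points and $\Sigma$.

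\medskip
i) On a small ball in $\Int D$ the operators are bounded. Between a rational time at which $X$ is in the ball and the next exit time, its law is, after localizing $b$, equivalent to that of a stopped Brownian motion. So $F\cap\Int D$ is not hit.

\medskip
ii) Suppose that a polar set of regular points is hit. We may take it compact and contained in the ball $\cU$ given by Lemma \ref{cone} for some regular point, with $\eps=\eps_0$. Call it $F$, and take the process of Lemma \ref{loc}. The restriction $\nu$ to $F$ of the law of $X_\zeta$ is nonzero. By Proposition \ref{flat} its potential is bounded on $F$, so $\nu$ has finite energy. This contradicts the polarity of $F$.

\medskip
iii) We use the classical covering of $\Sigma$ \cite{AK}. Let $\pi$ be the projection on $D$, which is $1$-Lipschitz. For $z\in\Sigma$, the set $\pi^{-1}(z)$ contains a two-dimensional sector. It therefore meets an affine subspace obtained by giving rational values to two coordinates. So $\Sigma$ is covered by countably many Lipschitz images of $[0,1]^{N-2}$.

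Cover $\partial D$ by countably many balls $\cU$ from Lemma \ref{cone}, and in each of them apply Proposition \ref{corner} to the $\tilde A_i$. Then $\Sigma$ is a countable union of sets $F$, each with the following properties for some integer $n$:
\begin{itemize}
\item $F$ lies in one of the Lipschitz images;
\item $\overline F$ lies in an open ball $\cU'$ of diameter at most $1/n$, contained in one of the balls $\cU$;
\item $r(z)\ge1/n$ and $C(z)\le n$ for all $z\in F$.
\end{itemize}
If $\Sigma$ is hit, so is one of the compact sets $\overline F$. For the process of Lemma \ref{loc}, the measure $\nu=\E[\zeta^{N/2};\,X_\zeta\in\cdot\cap\overline F]$ is nonzero, since $X_0\notin\overline F$. The bound of Proposition \ref{corner} extends to $z\in\overline F$ by continuity, so
\[
\iint(\eta+|x-z|)^{2-N}\nu(dx)\nu(dz)\le n\sqrt{\log(1/\eta)} .
\]
On the other hand, for $s\le1$ the set $\overline F$ can be partitioned into at most $Cs^{2-N}$ Borel sets of diameter at most $s$. By the Cauchy--Schwarz inequality, $\nu\otimes\nu(|x-z|\le s)\ge cs^{N-2}$. The same double integral is thus at least
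\[
c\int_0^1(\eta+s)^{1-N}s^{N-2}ds\ge c'\log(1/\eta).
\]
Letting $\eta\to0$ gives a contradiction.
\end{proof}

A strong repulsion can of course prevent $X$ from reaching a whole wall. This cannot happen where the operators have nonempty values.

\begin{Th}\label{conv}
Assume in addition that $b$ is bounded. A Borel set $F\subset\bigcap_i\dom A_i$ is hit if and only if it is not polar.
\end{Th}

\begin{proof}
Again we may assume $N\ge3$. Let $F$ be non-polar. Passing to a subset, we may suppose that $F$ is compact, and that for $z\in F$ each $A_i(z)$ contains a vector of norm at most $m_0$. Let $\nu$ be a nonzero measure on $F$ with bounded potential. With $\lambda=k\bar\kappa m_0+\sup|b|+1$, set
\[
g(r)=\int_r^\infty s^{1-N}e^{-2\lambda s}ds,\qquad u(x)=\int g(|x-z|)\,\nu(dz).
\]
The function $u$ is positive, bounded, and smooth outside $F$. The radial function $g$ satisfies $\frac12\Delta g=\lambda|g'|$ and $|g'|\ge2\lambda g$. By \eqref{force}, $\la a_i,x-z\ra\ge-\theta m_0|x-z|$ for $z\in F$. If $F$ were not hit, It\^o's formula would make $e^{-2\lambda t}u(X_t)$, $t\ge1$, a bounded positive submartingale. This is impossible, because it tends to $0$ uniformly.
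\end{proof}

\section{Brownian particles and eigenvalues}
We return to collisions. The coordinates of $X$ may be read as positions of particles on the line or, modulo $2\pi$, on the circle.

\begin{Th}\label{coll}
Under the assumptions of Theorem \ref{main}, the following hold a.s. for all $t>0$.
\begin{itemize}
\item[\rm(a)] At most one of the differences $X^j_t-X^i_t$, $i<j$, belongs to $2\pi\mathbb Z$. So there are neither multiple nor simultaneous collisions, on the line or on the circle.
\item[\rm(b)] If $\R^N$ is the space of real symmetric $n\times n$ matrices with the trace scalar product, the eigenvalues of $X_t$ are distinct.
\end{itemize}
\end{Th}

\begin{proof}
The set excluded in (a) is a countable union of affine subspaces of codimension two. The set excluded in (b) is a finite union of submanifolds of codimension at least two. Both are polar.
\end{proof}

The models of \cite{CL3} correspond to one operator for each pair $i<j$, namely the subdifferential of $-\log(x_j-x_i)$ or of $-\log\sin\frac{x_j-x_i}2$, with a common constant intensity. In Theorem \ref{coll} the forces may involve any number of particles, and they need not derive from a potential or have any symmetry. In (b) they need not be invariant under conjugation, so the eigenvalues need not solve a closed system.

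Simple examples show the role of the assumptions. The upper bound on the intensity cannot be dropped: $A(x)=x$ and $\kappa_t=1/(1-t)$ give a Brownian bridge, which hits the origin. The noise cannot have an arbitrary covariance: a planar Brownian motion with positively correlated coordinates, normally reflected in a quadrant, hits the corner \cite{VW}. After a linear change of variables, this last process is a standard Brownian motion obliquely reflected in a wedge. Monotonicity therefore cannot be replaced by the mere requirement that the force push inwards.

\begin{thebibliography}{99}\small
\bibitem{AK} R.D. Anderson, V.L. Klee. Convex functions and upper semi-continuous collections. {\it Duke Math. J.} 19, 349--357, 1952.
\bibitem{AHM} S. Andraus, N. Hufnagel, J. Ma\l ecki. Collision types and times in interacting particle systems. arXiv:2509.24790.
\bibitem{AS} T. Assiotis, K. Suzuki. Collision and non-collision for diffusions on configuration space. arXiv:2607.22333.
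\bibitem{Br} H. Brezis. {\it Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.} North-Holland, 1973.
\bibitem{Ce} E. C\'epa. Probl\`eme de Skorohod multivoque. {\it Ann. Probab.} 26, 500--532, 1998.
\bibitem{CL1} E. C\'epa, D. L\'epingle. Diffusing particles with electrostatic repulsion. {\it Probab. Theory Related Fields} 107, 429--449, 1997.
\bibitem{CL2} E. C\'epa, D. L\'epingle. Brownian particles with electrostatic repulsion on the circle: Dyson's model for unitary random matrices revisited. {\it ESAIM Probab. Stat.} 5, 203--224, 2001.
\bibitem{CL3} E. C\'epa, D. L\'epingle. No multiple collisions for mutually repelling Brownian particles. {\it S\'em. Probab. XL}, Lecture Notes in Math. 1899, 241--246, 2007.
\bibitem{Fo} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. {\it Stochastic Differential Systems}, Lecture Notes in Control and Inform. Sci. 69, 156--163, 1985.
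\bibitem{In} K. Inukai. Collision or non-collision problem for interacting Brownian particles. {\it Proc. Japan Acad. Ser. A} 82, 66--70, 2006.
\bibitem{Le} D. L\'epingle. Boundary behavior of a constrained Brownian motion between reflecting-repellent walls. {\it Probab. Math. Statist.} 30, 2010. arXiv:0910.1820.
\bibitem{Ma} J. Ma\l ecki. Generalized Bessel--Dunkl diffusions. arXiv:2605.23529.
\bibitem{PS} S.C. Port, C.J. Stone. {\it Brownian Motion and Classical Potential Theory.} Academic Press, 1978.
\bibitem{Ro} R.T. Rockafellar. On the maximality of sums of nonlinear monotone operators. {\it Trans. Amer. Math. Soc.} 149, 75--88, 1970.
\bibitem{Sc} R. Schneider. {\it Convex Bodies: The Brunn--Minkowski Theory.} Second edition, Cambridge University Press, 2014.
\bibitem{VW} S.R.S. Varadhan, R.J. Williams. Brownian motion in a wedge with oblique reflection. {\it Comm. Pure Appl. Math.} 38, 405--443, 1985.
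\end{thebibliography}
\end{document}
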